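# DRaD: Domain Randomization at Deployment for Zero-Shot Safety under Small, Smooth Sim-to-Real Gaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain randomization is normally switched off at deployment, and constraints that held in training can then fail. Pessimistic domain randomization compensates with a penalty at every step and assumes Lipschitz value functions. We show that, for small smooth gaps, neither is needed if a suitable randomization stays on. DRaD (**D**omain **R**andomization **a**t **D**eployment) places a random filter, drawn once per episode, and white noise between the policy and the system, with total amplitude $\sigma$. Suppose that a smooth correction of size $\varepsilon$ with fading memory maps real trajectories to simulated ones. Then, for *every* policy, a bounded $T$-step cost measured in simulation with an $O(\varepsilon)$ margin bounds the expected real cost up to $O(\varepsilon/\sigma+\varepsilon T^{1/m})$. The integer $m$ is arbitrary, and the required smoothness and the constants grow with it. Independent per-step noise, in contrast, needs $\sigma\gtrsim\varepsilon\sqrt T$. It follows that ordinary constrained training with a reduced budget transfers safely and competes with the best robust policy. For actuator gain errors and offsets of bounded kernel norm, we give an explicit bound that holds over an infinite horizon.

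## 1 Introduction

A policy trained in simulation must respect its constraints the first time it runs on hardware. The usual preparation is domain randomization (Tobin et al., 2017), which perturbs the simulator in each episode and imposes the constraint on average. As et al. (2025) showed that this average can underestimate the real cost, and sought a guarantee that leaves the training pipeline intact. Their algorithm, SPiDR, adds an estimate of the model error to the cost at every step. They also argue that wider randomization cannot replace such pessimism.

Their analysis leaves three difficulties. It assumes that every policy has a Lipschitz value function on the real system, which can fail for collision indicators, discontinuous policies or chaotic closed loops. Its penalty accumulates, so a persistent error $\varepsilon$ consumes budget in proportion to $\varepsilon$ times the effective horizon. It also gives no guarantee on reward.

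We start from a detail of their Safety Gym and RWRL experiments: the only parameters randomized in training are actuator gears. A gear can also be randomized on a real robot, by rescaling its commands. An unknown gear error then merely shifts a distribution that is already wide. The policy may identify the total gain exactly and still be unable to tell whether it is in simulation. The averaged constraint therefore transfers, however long the episode lasts.

Real gaps are nonlinear, have hidden states and affect unactuated coordinates. Such a gap distorts the perturbation that is meant to hide it, and a policy with memory can detect the distortion. We show that small smooth gaps can nevertheless be hidden, at the price of an arbitrarily small power of the horizon.

**Our contribution.**

- We construct one randomization that works for all measurable policies and all pairs of systems with a small, sufficiently smooth, fading-memory gap (Theorem 4.1). It uses only dimensions and regularity bounds, and no model of either system. It covers smooth sensor and actuator errors on any simulator, and smooth unmodeled dynamics on smooth, uniformly stabilizable simulators.
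- Under the same assumption, a single averaged constraint gives zero-shot safety. The reward is at least that of the corresponding minimax problem of radius $\sigma$, minus the transfer error (Theorem 4.2).
- For actuator gain errors and offsets in a reproducing kernel Hilbert space (RKHS), the horizon disappears entirely (Theorem 4.3).
- Among methods that work for all simulators and policies, we show that temporal correlation, some smoothness and the term $\varepsilon/\sigma$ are necessary. For offsets, horizon-free transfer also requires the RKHS condition (Theorem 5.1).

## 2 Related Works

**Safe sim-to-real transfer.** Robust constrained methods optimize against an uncertainty set (Queeney and Benosman, 2023; Kitamura et al., 2025). SPiDR avoids this through a penalty. Its assumptions and ours are incomparable, since we move the regularity requirement from the closed loop to the gap. Chen et al. (2022) analyze unconstrained domain randomization when the real system belongs to the randomized family. Wendl et al. (2026) and Tangri and Calliess (2026) obtain safety using real data. Campanaro et al. (2024) and Cha et al. (2025) add episodic random offsets or random networks to joint torques, during training only.

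**Randomized smoothing.** Keeping noise on at test time is the principle of randomized smoothing (Cohen et al., 2019), which has also been applied to parameters of transformations (Fischer et al., 2020). The closest results for arbitrary policies are those of Kumar et al. (2022) and Wu et al. (2022). With independent noise, the trajectory certificate of Kumar et al. depends on the total $\ell_2$ perturbation, so a persistent gap costs $\varepsilon\sqrt T/\sigma$. For smooth gaps we lower the exponent from $1/2$ to any positive number.

**Robust control.** Our gap is a smooth version of the nonlinear gap of Georgiou and Smith (1997), whose theorem requires a closed loop of finite gain. Tube methods (Mayne et al., 2005) give horizon-free guarantees by running a known tracking controller alongside a model. We use no such controller, and our results also cover simulators that have none.

**Techniques.** Theorem 4.3 combines the Gaussian process mechanism of Hall et al. (2013) with an adaptive change of measure in the spirit of Kumar et al. Theorem 5.1 adapts a covariance argument from differential privacy (Kasiviswanathan et al., 2010; Edmonds et al., 2020). Appendix C uses the holomorphic expansion method of Cohen and DeVore (2016). Our main construction has a goal similar to that of quasi-invariant measures on diffeomorphism groups (Shavgulidze, 2000).

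## 3 Problem Setting

**Systems and policies.** At steps $t=0,\dots,T-1$, a system emits an observation $s_t$ and receives an action $a_t$. Write $z_t=(s_t,a_t)\in\mathbb R^n$ and $\|z\|=\max_t|z_t|$, where $|\cdot|$ is Euclidean. A *system* computes $s_t$ measurably from a random seed and the past actions. A *policy* computes its action measurably from an independent seed and its observations. We assume no continuity, Markov property or process noise.

The cost $c(z)$ and reward $r(z)$ of a trajectory lie in $[0,1]$. Examples are normalized discounted sums and the indicator that a collision ever occurs. We fix an operating region $\mathcal Z\subseteq\mathbb R^n$, possibly the whole space. Both $c$ and $r$ depend on the trajectory only up to and including its first exit from $\mathcal Z$.

**Interfaces.** A *filter* is a sequence $F$ of maps $F_t=(F_t^s,F_t^a):(\mathbb R^n)^{t+1}\to\mathbb R^n$ in which $F_t^s$ does not depend on $a_t$. An *interface* $(G,N)$ consists of a $C^1$ filter with $\|\partial_{a_t}G_t\|\le 1/2$ and vectors $N_t\in\mathbb R^n$. It relates the system's signal $z$ to the policy's signal $\tilde z$ by

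$$\tilde z_t=z_t+G_t(z)+N_t.\tag{1}$$

The policy sees $\tilde s_t$ and returns $\tilde a_t$. The interface then solves (1) for $a_t$, which is unique by the contraction principle. The *amplitude* of the interface is $\sup_{t,z}|G_t(z)+N_t|$.

**The sim-to-real gap.** Fix integers $k,q$ and constants $B\ge1$ and $\theta<1$.

**Assumption 3.1 (Smooth gap of size $\varepsilon>0$).** There is a filter $\Delta$ of the form

$$e_0=0\in\mathbb R^q,\qquad e_{t+1}=g(z_t,e_t),\qquad \Delta_t(z)=h(z_t,e_t),\tag{2}$$

with $g,h$ $2\pi$-periodic in $z$ and $h^s$ independent of $a$, such that:

1. $\|(g,h)\|_{C^k}\le B$ on $\{|e|\le1\}$, $\ \sup_z\|\partial_eg(z,0)\|\le\theta$, and $\|(g,h)(\cdot,0)\|_{C^k}\le\varepsilon$.
2. The real system and the simulator can be given a common seed with the following property. If $z$ is a real trajectory with $z_0,\dots,z_{t-1}\in\mathcal Z$, then the simulator answers the actions $a_i+\Delta_i^a(z)$, $i<t$, with the observation $s_t+\Delta_t^s(z)$.

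The algorithm never knows $g$ or $h$. Periodicity expresses compactness: on a bounded region it is arranged by rescaling and a smooth cutoff.

If the real system is the simulator behind imperfect sensors and actuators described by (2), then item 2 holds by construction. This includes small gain errors, nonlinear torque curves and actuator lags, on a simulator that may be discontinuous or chaotic. Errors in the dynamics themselves are covered as follows.

**Proposition 3.2.** *Let $\mathcal Z\subset(-\pi,\pi)^n$ be compact. Let the simulator be $s_{t+1}=f(z_t)+w_t$, and let the real system have hidden modes $\zeta$:*

$$s_{t+1}=f(z_t)+\delta(z_t,\zeta_t)+w_t,\qquad \zeta_{t+1}=f_{\rm h}(z_t,\zeta_t),\qquad\zeta_0=0.$$

*The law of $(s_0,w)$ is the same in both. Suppose that $f,\delta,f_{\rm h}$ and some matrix function $K(z)$ are $C^k$, and that on a neighborhood of $\mathcal Z$, in fixed inner-product norms,*

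$$\max\{\|\partial_sf+\partial_af\,K\|,\ \|\partial_\zeta f_{\rm h}(\cdot,0)\|\}\le\theta_0<1,\qquad \|(\delta,f_{\rm h})(\cdot,0)\|_{C^k}\le\varepsilon .$$

*Then Assumption 3.1 holds with size $O(\varepsilon)$.*

The simulator may be unstable and underactuated. The gain $K$ only has to exist.

## 4 DRaD for Safe Zero-Shot Sim-to-Real Transfer

### 4.1 Domain Randomization

**Randomizing in training alone is not enough.** Whatever the training distribution, two policies can behave identically in training while only one of them is safe under an arbitrarily small constant gap (Example A.1). No penalty separates them. A guarantee for arbitrary policies must therefore change something at deployment.

**A transfer bound.** Given a distribution $\mu$ over interfaces, let $C^\star(\pi)$ and $J^\star(\pi)$ be the expected real cost and reward when $\pi$ acts through an independent draw from $\mu$. Let $c^+,r^-$ be measurable $[0,1]$-valued functions with

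$$c^+(\hat z)\ge c(z),\qquad r^-(\hat z)\le r(z)\qquad\text{whenever }\|z-\hat z\|\le L\varepsilon,$$

where $L$ is the constant below. For a collision cost, this enlarges the obstacles by $L\varepsilon$. Let $\hat C(\pi)$ and $\hat J(\pi)$ be the expectations of $c^+$ and $r^-$ in the simulator, again under $\mu$.

**Theorem 4.1.** *Let $m\ge1$ be an integer and $k=m^2+2m+2+(n+1)(1+2^m(m+1))$. There is a constant $L=L(n,m,q,B,\theta)$ with the following property. For every $\sigma\in(0,1]$ and $T\ge1$, there is a distribution $\mu$ over interfaces of amplitude at most $\sigma$, depending only on $(n,m,q,B,\theta,\sigma,T)$, such that for every pair of systems satisfying Assumption 3.1 and every policy $\pi$,*

$$\sqrt{C^\star(\pi)}\le\sqrt{\hat C(\pi)}+\eta,\qquad J^\star(\pi)\ge\hat J(\pi)-\eta,\qquad \eta=L\varepsilon\Big(\frac1\sigma+T^{1/m}\Big).\tag{3}$$

For example, $\sigma=\sqrt\varepsilon$ gives $\eta=O(\sqrt\varepsilon)$ for all horizons up to $\varepsilon^{-m/2}$. Independent noise of that size fails after $O(1/\varepsilon)$ steps.

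Physical parameters may be randomized in training as well. If Assumption 3.1 holds for each sampled simulator with the same constants, then (3) holds for the averages by Jensen's inequality.

### 4.2 Algorithm Design

**Hiding the gap order by order.** To the policy, the simulator behind a filter $G$ looks exactly like the real system behind

$$G^\Delta=\Delta+G\circ(\mathrm{id}+\Delta).\tag{4}$$

We therefore want $G^\Delta$ and $G$ to have nearly the same law. A first random layer, spread over a fixed dictionary of filters, absorbs the additive term $\Delta$. The gap distorts this layer by a relative amount $O(\varepsilon)$. The distortion lies in a second dictionary, so a second layer, smaller by a factor $T^{1/m}$, absorbs it at cost $O(\varepsilon T^{1/m})$. After $m+1$ layers the remaining distortion is $O(\varepsilon/T)$, and white noise hides it.

The main technical point is that each dictionary is summable and serves all admissible gaps at once, although the filters depend on unboundedly long histories. The resulting $G$ has at most $(m+1)\lceil T^{1/m}\rceil$ random coefficients. It is defined in (7).

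**The algorithm.** Given a budget $d\ge\eta^2$ and any policy class $\Pi$, we solve an ordinary domain-randomized problem:

$$\max_{\pi\in\Pi}\hat J(\pi)\quad\text{s.t.}\quad\hat C(\pi)\le(\sqrt d-\eta)^2.\tag{5}$$

> **Algorithm 1 (DRaD).**
> 1. In each training episode, draw $(G,N)\sim\mu$ and keep it hidden from the policy.
> 2. Solve (5) to obtain $\tilde\pi$.
> 3. On the real system, draw a fresh $(G,N)\sim\mu$ and run $\tilde\pi$ through it.

### 4.3 Safety Guarantee

Let $J_{\rm rob}$ be the value of the minimax version of (5). In that version, the reward and the cost are each evaluated under their worst interface of amplitude at most $\sigma$.

**Theorem 4.2.** *In the setting of Theorem 4.1, if $d\ge\eta^2$, every solution $\tilde\pi$ of (5) satisfies*

$$C^\star(\tilde\pi)\le d\qquad\text{and}\qquad J^\star(\tilde\pi)\ge J_{\rm rob}-\eta.$$

*The first inequality holds for every feasible policy.*

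As for any randomized policy, the expectations include the random draw at deployment.

**Actuator gaps over an infinite horizon.** Suppose now that the real system is the simulator driven by the delivered action

$$v_t=\Gamma^\star\big(a_t+\delta(x_t)\big).$$

In simulation, $v_t=a_t$. Here $\Gamma^\star$ is positive and diagonal, and $x_t$ is a known measurable function of $t,s_0,\dots,s_t$. Each component $\delta_j$ lies in the RKHS of a measurable kernel $\kappa$ with $\kappa(x,x)\le1$. The kernel may be discontinuous, as needed for Coulomb friction.

Once per episode, draw $\Gamma=\mathrm{diag}(e^{\sigma_\Gamma Y_j})$ with $Y\sim\mathcal N(0,I)$, and independent centered Gaussian processes $G_j$ with covariance $\sigma^2\kappa$. Apply $a_t=\Gamma(\tilde a_t+G(x_t))$ in both systems.

**Theorem 4.3.** *For every simulator and every policy, the real and simulated laws of $(s_t,v_t)_{t\ge0}$ are within Hellinger distance $\eta$, where*

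$$\eta^2=\sum_j\frac{(\log\Gamma^\star_{jj})^2}{2\sigma_\Gamma^2}+e^{2\sigma_\Gamma^2}\sum_j\frac{\|\delta_j\|_\kappa^2}{2\sigma^2}.$$

*Hence the two inequalities in (3) hold with this $\eta$ and no margin, for all $[0,1]$-valued costs and rewards of that sequence. If $\Gamma^\star=I$, one may take $\sigma_\Gamma=0$ and drop the first sum.*

## 5 Lower Bounds

Consider scalar actions and gaps $v_t=a_t+\delta(x_t)$. Here $x_t\in\mathcal X$ is part of the observation and $\delta$ belongs to a class $\mathcal D$.

A *wrapper of size $\sigma$* is any randomized causal rule between policy and system with $\mathbb E(a_t-\tilde a_t)^2\le\sigma^2$ along every fixed sequence of observations and commands. It may keep memory and alter the observations arbitrarily. We call it *$T$-valid* if, for every simulator, policy and $\delta\in\mathcal D$, the real and simulated probabilities of each event in $s_0,\dots,s_T$ differ by at most $1/3$.

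**Theorem 5.1.**

1. *If $\mathcal D$ contains the constant $\varepsilon$ and the perturbations $a_t-\tilde a_t$ are uncorrelated in time, then $T$-validity requires $\sigma\ge\varepsilon\sqrt{T/8}$.*
2. *If $\mathcal D$ is the ball of radius $\varepsilon$ in $C^k([0,1]^j)$, then $T$-validity requires $\sigma\ge c_{j,k}\,\varepsilon T^{1/2-k/j}$ for some $c_{j,k}>0$.*
3. *If $T$-valid wrappers of size $\sigma>0$ exist for all $T$, then there is a kernel with $\kappa(x,x)\le1$ and $\|\delta\|_\kappa\le\sqrt8\,\sigma$ for all $\delta\in\mathcal D$.*
4. *If $|a_0-\tilde a_0|\le\sigma$ surely, then for some simulator and policy the constant gap $\varepsilon$ changes the probability of an event in $s_1$ by at least $\varepsilon/(2\sigma+\varepsilon)$.*

**Can the hypotheses of Theorem 4.1 be dropped?** Item 1 rules out independent noise. Item 2 with $k=0$ shows that a bound on the size of the gap alone forces $\sqrt T$. Item 4 shows that the term $\varepsilon/\sigma$ has the optimal order for $\varepsilon\le\sigma$.

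**Is the Gaussian process optimal?** For offsets on a countable $\mathcal X$, it is optimal up to a factor of 6. Indeed, Theorem 4.3 with the kernel from item 3 gives a wrapper of size $6\sigma$ that is valid for all horizons.

## 6 Conclusions

For small smooth gaps, the averaged constraint of domain randomization becomes a safety certificate for arbitrary policies once a suitable randomization stays on at deployment. A margin and a budget reduction replace the per-step penalty.

The results are theoretical. The smoothness required by Theorem 4.1 is exponential in $m$, and we make no claim that $L$ is small or that the dictionaries are cheap to build. Theorem 4.3 is the directly implementable case. Nonsmooth gaps outside the actuators, such as errors in contact geometry, are not covered. We do not know whether the factor $T^{1/m}$ can be removed in general.

# Appendix

## A Failure Modes of Domain Randomization

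**Example A.1.** *Fix $\varepsilon\in(0,1/2)$ and any distribution over scalar training systems. There are $\delta\in(0,\varepsilon]$ and a stationary policy $\pi_\delta$ that almost surely acts like the zero policy in training. On the real system $s_0=0$, $s_{t+1}=a_t+\delta$, the zero policy keeps $|s_t|<1/2$ forever, while $\pi_\delta$ reaches $s_2>1$.*

*Proof.* Under the zero policy, the training law of each $s_t$ has at most countably many atoms. Choose $\delta$ that is none of them, and let $\pi_\delta(s)=\mathbf 1\{s=\delta\}$. On the real system, $s_1=\delta$ and $s_2=1+\delta$. ∎

**Proof of Theorem 5.1.** Fix points $x_0,\dots,x_{T-1}$ and $y\in\mathbb R^T$. Let the simulator emit these points regardless of the actions. At time $T$ it emits a flag indicating whether $\sum_ty_tv_t$ exceeds a threshold. Let the policy always command zero.

Before time $T$ the wrapper sees the same inputs in both systems. So $(a_t)_{t<T}$ has the same law in both, and that law does not depend on $y$, $\delta$ or the threshold. Its covariance $\Sigma$ satisfies $\Sigma_{tt}\le\sigma^2$.

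Put $V=y^\top\Sigma y$ and $D=\sum_ty_t\delta(x_t)$. If $D>0$, place the threshold at $\mathbb E\sum_ty_ta_t+D/2$. By Cantelli's inequality, the two flag probabilities differ by at least $1-2V/(V+D^2/4)$. Validity gives $D^2\le8V$. Replacing $y$ by $-y$ if needed, we obtain

$$\Big(\sum_ty_t\delta(x_t)\Big)^2\le8\,y^\top\Sigma y\qquad\text{for all }y\in\mathbb R^T,\ \delta\in\mathcal D.\tag{6}$$

*Item 1.* Taking $y=(1,\dots,1)$ gives $T^2\varepsilon^2\le8T\sigma^2$.

*Item 2.* Take points with mutual distances at least a constant times $T^{-1/j}$. Averaging over signs gives $y\in\{\pm1\}^T$ with $y^\top\Sigma y\le T\sigma^2$. A sum of disjoint bumps gives $\delta\in\mathcal D$ with $\delta(x_t)=c'y_t\varepsilon T^{-k/j}$, where $c'>0$ depends only on $j,k$. Apply (6).

*Item 3.* For a finite $X\subseteq\mathcal X$, consider the symmetric $\kappa\in[-1,1]^{\mathcal X\times\mathcal X}$ for which $\kappa$ and all $8\sigma^2\kappa-\delta\otimes\delta$, $\delta\in\mathcal D$, are positive semidefinite on $X$. This set is closed and shrinks as $X$ grows. By (6) it contains $\Sigma/\sigma^2$, extended by zero. By compactness, one $\kappa$ works for all $X$. Positivity of $8\sigma^2\kappa-\delta\otimes\delta$ is equivalent to $\|\delta\|_\kappa\le\sqrt8\sigma$ (Aronszajn, 1950).

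*Item 4.* The function $u\mapsto\mathbb P(a_0+\varepsilon>u)-\mathbb P(a_0>u)$ vanishes outside $[-\sigma,\sigma+\varepsilon]$ and has integral $\varepsilon$. Choose as threshold a point where it is at least its mean over that interval. ∎

## B Proofs

### B.1 Preliminaries

We write $\lesssim$ for inequality up to a constant depending only on $(n,m,q,B,\theta)$, and $\varepsilon_0\le1$ for a small constant of the same kind. Derivatives $D^jF_t$ are measured in the operator norm induced by $\max_i|z_i|$. We also use

$$[F]=\sup_{t,z}\big(|F_t(z)|+\|\partial_{a_t}F_t(z)\|\big).$$

The Hellinger distance $D_H(P,Q)=\|\sqrt p-\sqrt q\|_2$ is a metric and satisfies data processing. Moreover $D_H^2\le\mathrm{KL}$. For $X\in[0,1]$, it bounds both $|\sqrt{\mathbb E_PX}-\sqrt{\mathbb E_QX}|$ and $|\mathbb E_PX-\mathbb E_QX|$. If two sequential experiments differ in only one conditional law, their distance is at most the supremum of the distance between those conditional laws.

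**Lemma B.1.** *Let $N\in\mathbb R^j$ have a density $\rho$ with $\sqrt\rho$ smooth and compactly supported. Let $P_0,P_1:\mathbb R^j\to\mathbb R^j$ be $C^1$ with $\|DP_i-I\|\le1/2$. Then*

$$D_H\big(P_0^{-1}(N),P_1^{-1}(N)\big)\le\|\nabla\sqrt\rho\|_2\sup|P_1-P_0|+j\sup\|DP_1-DP_0\|.$$

*Proof.* Each $P_u=(1-u)P_0+uP_1$ is a diffeomorphism, and the density of $P_u^{-1}(N)$ has square root $\sqrt\rho(P_u)\sqrt{\det DP_u}$. Its derivative in $u$ is

$$\Big(\nabla\sqrt\rho(P_u)\cdot(P_1-P_0)+\tfrac12\sqrt\rho(P_u)\operatorname{tr}\big((DP_u)^{-1}(DP_1-DP_0)\big)\Big)\sqrt{\det DP_u}.$$

Since $\|(DP_u)^{-1}\|\le2$, a change of variables bounds its $L^2$ norm by the stated quantity. Integrate over $u\in[0,1]$. ∎

**Taylor truncation.** Let $\Delta'$ be the filter (2) with $g,h$ replaced by their Taylor polynomials of degree $m$ in $e$ at $0$, and let $e'_t$ be its state. On a small fixed ball around $e=0$, both state updates are $\theta_1$-Lipschitz in $e$, where $\theta_1=(1+\theta)/2$. For $\varepsilon\le\varepsilon_0$, induction gives $|e_t|,|e_t'|\lesssim\varepsilon$, and then

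$$|e_{t+1}-e'_{t+1}|\le\theta_1|e_t-e_t'|+O(\varepsilon^{m+1}).$$

Neither $e_t$ nor $e'_t$ depends on $a_t$. Taylor's theorem for $h$ and $\partial_ah$ therefore gives

$$[\Delta]+[\Delta']\lesssim\varepsilon,\qquad[\Delta-\Delta']\lesssim\varepsilon^{m+1}.$$

For a filter $F$, define the filter

$$(\mathcal LF)_t(z)=\sum_{j=1}^m\frac1{j!}D^jF_t(z)\big[\Delta'(z),\dots,\Delta'(z)\big].$$

The next lemma is proved in Appendix C.

**Lemma B.2 (Dictionaries).** *For $\ell=1,\dots,m+1$ there are sequences of filters $\psi_{\ell,i}$ and numbers $\lambda_{\ell,1}\ge\lambda_{\ell,2}\ge\dots>0$, depending only on $(n,m,q,B,\theta)$, such that for every gap with $\varepsilon\le\varepsilon_0$:*

1. *$\sum_i\lambda_{\ell,i}^{1/(m+1)}<\infty$, and the derivatives of $\psi_{\ell,i}$ of orders $0,\dots,m+2$ are $\lesssim\lambda_{\ell,i}$, uniformly in $t$ and $z$.*
2. *$\Delta'=\varepsilon\sum_i\alpha_{1,i}\psi_{1,i}$ with $|\alpha_{1,i}|\le1$.*
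3. *For $\ell\le m$ and every finitely supported $u$ with $|u_i|\le1$,*
$$\mathcal L\Big(\sum_iu_i\lambda_{\ell,i}^{-1/2}\psi_{\ell,i}\Big)=\varepsilon\sum_i\alpha_{\ell+1,i}(u)\,\psi_{\ell+1,i},$$
*where $\alpha_{\ell+1,i}$ is linear in $u$ and $|\alpha_{\ell+1,i}(u)|\le1$.*

### B.2 Proof of Theorem 4.1

We may assume $\varepsilon\le\varepsilon_0$ and $\varepsilon^mT\le1$. Otherwise $\eta\ge1$ as soon as $L\ge1/\varepsilon_0$, and (3) is trivial.

**Step 1: the distribution $\mu$.** Fix an even density on $\mathbb R$ whose square root is smooth and supported in $[-1,1]$. Put

$$I=\lceil T^{1/m}\rceil,\qquad\sigma_0=1,\qquad\sigma_\ell=\frac{\sigma}{M_0}T^{-(\ell-1)/m}\quad(1\le\ell\le m+1).$$

Draw the $U_{\ell,i}$ and the coordinates of all $N_t/\sigma_1$ independently from this density, and set

$$G_U=\sum_{\ell=1}^{m+1}\sigma_\ell W_\ell,\qquad W_\ell=\sum_{i\le I}U_{\ell,i}\lambda_{\ell,i}^{-1/2}\psi_{\ell,i}.\tag{7}$$

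Lemma B.2(1) implies $\lambda_{\ell,i}\lesssim i^{-(m+1)}$ and

$$\sum_i\lambda_{\ell,i}^{1/2}\lesssim1,\qquad\sum_{i>I}\lambda_{\ell,i}\lesssim I^{-m}\le1/T.\tag{8}$$

So each $W_\ell$ has derivatives $\lesssim1$ up to order $m+2$. For a large constant $M_0$, the amplitude is at most $\sigma$ and $\|DG_U\|\le1/8$.

**Step 2: exact coupling.** Define $G_U^\Delta$ by (4). Since $[\Delta]\lesssim\varepsilon$, we have $\|\partial_{a_t}(G^\Delta_U)_t\|\le1/4$ for small $\varepsilon_0$.

Fix $U$, $N$ and both seeds. Run the real system through $(G_U^\Delta,N)$, obtaining signals $z$ and $\tilde z$. Put $\hat z=z+\Delta(z)$. Then (4) gives

$$\tilde z=\hat z+G_U(\hat z)+N.$$

Let $z^{\rm sim}$ be the simulator's trajectory through $(G_U,N)$, and let $\tau$ be the first exit time of $z$ from $\mathcal Z$. We claim that $z_t^{\rm sim}=\hat z_t$ for all $t\le\tau$. Suppose this holds before time $t$. By Assumption 3.1(2) the simulator emits $\hat s_t$. The policy thus sees $\tilde s_t$ and returns $\tilde a_t$, and the unique action solving (1) is $\hat a_t$. This proves the claim.

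The trajectory that follows $z$ through time $\tau$ and $z^{\rm sim}$ afterwards has the same cost and reward as $z$. For large $L$, it is within $L\varepsilon$ of $z^{\rm sim}$. Writing $Q$ for the law of $z$, we conclude that

$$\mathbb E_Qc\le\hat C(\pi),\qquad\mathbb E_Qr\ge\hat J(\pi).\tag{9}$$

**Step 3: moving the gap into the coefficients.** Apply Taylor's formula with integral remainder to $G_U(z+\Delta'(z))$. The remainder and its $a_t$-derivative involve derivatives of $G_U$ of order at most $m+2$, and at least $m+1$ factors bounded by $[\Delta']$. Replacing $\Delta'$ by $\Delta$ costs another $O(\varepsilon^{m+1})$ in $[\cdot]$. Hence

$$\big[G_U^\Delta-G_U-\Delta'-\mathcal LG_U\big]\lesssim\varepsilon^{m+1}\le\varepsilon/T.$$

By Lemma B.2(2) and (3),

$$\Delta'+\mathcal LG_U=\varepsilon\sum_{\ell=1}^{m+1}\sigma_{\ell-1}\sum_i\alpha_{\ell,i}\psi_{\ell,i}+\sigma_{m+1}\mathcal LW_{m+1}.$$

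Here $\alpha_{1,i}$ is deterministic, and for $\ell\ge2$ the coefficient $\alpha_{\ell,i}$ depends only on the block $U_{\ell-1}$. Define

$$U'_{\ell,i}=U_{\ell,i}+\varepsilon\frac{\sigma_{\ell-1}}{\sigma_\ell}\alpha_{\ell,i}\lambda_{\ell,i}^{1/2}\qquad(i\le I).$$

Then $G_{U'}-G_U$ is exactly the part of the double sum with $i\le I$. The part with $i>I$ is $O(\varepsilon/T)$ by (8). The last term is also $O(\varepsilon/T)$, because $\sigma_{m+1}\le1/T$ and $[\mathcal LW_{m+1}]\lesssim\varepsilon$. Thus

$$[G_U^\Delta-G_{U'}]\lesssim\varepsilon/T.\tag{10}$$

In particular, $(G_{U'},N)$ is an interface for small $\varepsilon_0$. Let $Q'$ and $P$ be the laws of the real trajectory through $(G_{U'},N)$ and $(G_U,N)$, respectively.

**Step 4: white noise hides the remainder.** Condition on $U$ and the seeds. The experiments defining $Q$ and $Q'$ differ only in the conditional laws of $\tilde s_t$ and $a_t$ given what precedes them. By (1), each of these $2T$ pairs of laws has the form in Lemma B.1, with $\|\nabla\sqrt\rho\|_2\lesssim1/\sigma$. By (10), each pair is within $O(\varepsilon/(\sigma T))$. Changing one conditional law at a time gives

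$$D_H(Q,Q')\lesssim\varepsilon/\sigma.$$

**Step 5: the layers hide the rest.** Let $V^{(\ell)}=(U'_1,\dots,U'_\ell,U_{\ell+1},\dots,U_{m+1})$. Condition on all blocks of $U$ except $U_\ell$. Then $V^{(\ell)}$ and $V^{(\ell-1)}$ are equal and deterministic outside block $\ell$. Within that block they differ by a deterministic translation. Lemma B.1, applied to each coordinate, and (8) give

$$D_H(V^{(\ell)},V^{(\ell-1)})\lesssim\varepsilon\sigma_{\ell-1}/\sigma_\ell.$$

Summing over $\ell$ and using data processing,

$$D_H(Q',P)\le D_H(U',U)\lesssim\varepsilon/\sigma+\varepsilon T^{1/m}.$$

So $D_H(Q,P)\le\eta$ for a suitable $L$. Since $P$ is the deployed law, (9) gives (3). ∎

### B.3 Proof of Theorem 4.2

Feasibility and (3) give $\sqrt{C^\star(\tilde\pi)}\le\sqrt d$. The distribution $\mu$ is supported on interfaces of amplitude at most $\sigma$. Every policy feasible for the minimax problem is therefore feasible for (5), with average reward at least its worst-case reward. Hence $\hat J(\tilde\pi)\ge J_{\rm rob}$, and (3) completes the proof. ∎

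### B.4 Proof of Theorem 4.3

Apply Gram–Schmidt to $\kappa(x_0,\cdot),\kappa(x_1,\cdot),\dots$ along the trajectory. This gives functions $u_0,u_1,\dots$, with $u_t=0$ at a linearly dependent step. The Gaussian processes can be sampled sequentially as

$$G_j(x_t)=\sigma\sum_{i\le t}Z_{i,j}u_i(x_t),$$

with independent standard normal $Z_{i,j}$. The reproducing property gives $\delta_j(x_t)=\sum_{i\le t}\langle\delta_j,u_i\rangle u_i(x_t)$.

The real system delivers $\Gamma^\star\Gamma\big(\tilde a_t+G(x_t)+\Gamma^{-1}\delta(x_t)\big)$. By induction, the real run with $(Y,Z)$ equals the simulated run with

$$Y_j'=Y_j+\frac{\log\Gamma_{jj}^\star}{\sigma_\Gamma},\qquad Z'_{t,j}=Z_{t,j}+\frac{\langle\delta_j,u_t\rangle}{\sigma\Gamma_{jj}}.$$

The shift of $Z_t$ is determined by the seeds, $Y'$ and $Z'_0,\dots,Z'_{t-1}$. By the chain rule, the KL divergence of (seeds, $Y'$, $Z'$) from (seeds, $Y$, $Z$) is half the expected sum of the squared shifts. This holds at each finite horizon, and hence in the limit. Bessel's inequality and $\mathbb E\,\Gamma_{jj}^{-2}=e^{2\sigma_\Gamma^2}$ bound it by $\eta^2$. Conclude with data processing and $D_H^2\le\mathrm{KL}$. ∎

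### B.5 Proof of Proposition 3.2

Choose a smooth cutoff $0\le\chi\le1$ that equals $1$ on $\mathcal Z$ and is compactly supported in the given neighborhood, inside $(-\pi,\pi)^n$. Write $e=(x,M\zeta)$ in coordinates orthonormal for the given norms, and set

$$g(z,e)=\chi(z)\Big(f\big(s+x,a+K(z)x\big)-f(z)-\delta(z,\zeta),\ Mf_{\rm h}(z,\zeta)\Big),$$

$$h(z,e)=\big(x,\ \chi(z)K(z)x\big).$$

Extend both periodically in $z$, and use $(s_0,w)$ as the common seed. If $z_0,\dots,z_{t-1}\in\mathcal Z$, induction shows that the second block of $e_t$ is $M$ times the real hidden state. It also shows that the simulator answers the actions $a_i+K(z_i)x_i$ with $s_t+x_t$. This is item 2.

For item 1, $h(\cdot,0)=0$ and $\|g(\cdot,0)\|_{C^k}=O(\varepsilon)$. The matrix $\partial_eg(z,0)$ is block triangular with norm at most $\theta_0+O(1/M)$, which is below $1$ for a large constant $M$. ∎

## C Designing the Dictionaries

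We prove Lemma B.2. For $1\le\ell\le m+1$, put

$$k_\ell=m(m+1-\ell)+m+2,\qquad p_\ell=\frac{2^{\ell-m-1}}{m+1}.$$

Then $k=k_1+m+(n+1)(1+1/p_1)$.

### C.1 Norms

For a sequence $F=(F_t)_{t\ge0}$ of maps on $(\mathbb R^n)^{t+1}$ with values in a fixed finite-dimensional normed space, define

$$\|F\|_j=\sup_t\sum_{i=0}^j\frac{b^i}{i!}\sup_z\|D^iF_t(z)\|.$$

These norms are complete, and they are submultiplicative by Leibniz's rule. The delay $S$, given by $(SF)_0=0$ and $(SF)_{t+1}=F_t$, has norm at most $1$.

We identify a function $v$ on $\mathbb R^n$ with the sequence $(v(z_t))_t$. Fix $b\in(0,1]$ so small that $\|\partial_eg(\cdot,0)\|_{k_1}\le\theta_1$ for all admissible $g$. Leibniz's rule also gives, for $i+j\le k_1$,

$$\|D^jF[V_1,\dots,V_j]\|_i\lesssim\|F\|_{i+j}\|V_1\|_i\cdots\|V_j\|_i.\tag{11}$$

The constant is independent of $t$ because histories carry the maximum norm. If $F,V_1,\dots,V_j$ are filters, then so is $D^jF[V_1,\dots,V_j]$.

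### C.2 The first dictionary

**Holomorphic dependence.** For $0\le j\le m$, put

$$g_j=\varepsilon^{j-1}\partial_e^jg(\cdot,0)/j!,\qquad h_j=\varepsilon^{j-1}\partial_e^jh(\cdot,0)/j!.$$

Then $E=e'/\varepsilon$ and $\Psi=\Delta'/\varepsilon$ satisfy

$$E=S\sum_{j=0}^mg_j[E,\dots,E],\qquad\Psi=\sum_{j=0}^mh_j[E,\dots,E].\tag{12}$$

Let $\Omega$ be the complex Banach space of tuples $\omega=(g_j,h_j)_{j\le m}$ of periodic $C^{k_1}$ functions with values in $j$-linear maps on $\mathbb C^q$, in which each $h_j^s$ is independent of $a$. Its norm is the largest $\|\cdot\|_{k_1}$ norm of a component. Let $\mathcal K\subset\Omega$ consist of the tuples arising from all admissible gaps with $\varepsilon\le\varepsilon_0$. There is a constant $M$, independent of $\varepsilon_0$, such that on $\mathcal K$

$$\|g_0\|,\|h_j\|\le M,\qquad\|g_1\|\le\theta_1,\qquad\|g_j\|\le M\varepsilon_0\quad(j\ge2).$$

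Set $R=2(M+1)/(1-\theta_1)$. Choose $\varepsilon_0$ and $\varrho\in(0,1]$ so small that

$$\theta_1+\varrho+(M\varepsilon_0+\varrho)\sum_{j=2}^mjR^{j-1}\le\frac{1+\theta_1}2.$$

For $\omega$ within distance $\varrho$ of $\mathcal K$, the right side of the first equation in (12) is a $\frac{1+\theta_1}2$-contraction on $\{\|E\|_{k_1}\le R\}$. It maps this ball into itself, since $M+1+\frac{1+\theta_1}2R=R$. Its iterates from $0$ are continuous polynomials in $\omega$ and converge uniformly. Thus $\omega\mapsto\Psi(\omega)$ is holomorphic on the $\varrho$-neighborhood of $\mathcal K$, with $\|\Psi(\omega)\|_{k_1}\le M'$ for a constant $M'$.

**Fourier coordinates.** Enumerate as $\chi_i$ the real trigonometric modes in each coordinate of $\Omega$, with frequencies $\nu_i\in\mathbb Z^n$. Scale them so that $\|\chi_i\|$ is proportional to $(1+|\nu_i|)^{-n-1}$ and $\sum_i\|\chi_i\|\le\varrho/2$.

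The set $\mathcal K$ is bounded in $C^{k-m}$, so its Fourier coefficients are $\lesssim(1+|\nu|)^{m-k}$. An unscaled mode has norm $\lesssim(1+|\nu|)^{k_1}$. Hence every $\omega\in\mathcal K$ equals $\sum_i\omega_i\chi_i$ with real coefficients satisfying

$$|\omega_i|\le\beta_i:=\text{const}\cdot(1+|\nu_i|)^{-(n+1)/p_1},\qquad\sum_i\beta_i^{p_1}<\infty.$$

Put $\bar\beta_i=\min(2\beta_i,1/2)$. Only finitely many $\beta_i$ exceed $1/4$. So there is a finite set $\mathcal K_0\subset\mathcal K$ such that each $\omega\in\mathcal K$ has some $\omega^\circ\in\mathcal K_0$ with $|\omega_i-\omega_i^\circ|\le\bar\beta_i$ for all $i$.

**Power series.** Fix $\omega^\circ\in\mathcal K_0$. In any finite number of variables, the map $y\mapsto\Psi(\omega^\circ+\sum_iy_i\chi_i)$ is holomorphic and bounded by $M'$ on $\{|y_i|<2\}$. Its Taylor coefficients $\Psi_{\omega^\circ,\gamma}$, indexed by finitely supported multi-indices $\gamma$, are real filters. Cauchy's estimate gives $\|\Psi_{\omega^\circ,\gamma}\|_{k_1}\le M'$. Moreover,

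$$\sum_\gamma(\bar\beta^\gamma)^{p_1}=\prod_i\big(1-\bar\beta_i^{\,p_1}\big)^{-1}<\infty.$$

Letting the number of variables grow, continuity and absolute convergence give

$$\Psi(\omega)=\sum_\gamma(\omega-\omega^\circ)^\gamma\,\Psi_{\omega^\circ,\gamma}\qquad\text{whenever }|\omega_i-\omega_i^\circ|\le\bar\beta_i\text{ for all }i.$$

Let $(\psi_{1,i})$ list the filters $\bar\beta^\gamma\Psi_{\omega^\circ,\gamma}$ over all $\omega^\circ\in\mathcal K_0$ and all $\gamma$. Then item 2 of Lemma B.2 holds, and $\sum_i\|\psi_{1,i}\|_{k_1}^{p_1}<\infty$.

### C.3 The higher dictionaries

At each level, discard zero filters, put $\lambda_{\ell,i}=\|\psi_{\ell,i}\|_{k_\ell}$, and sort in decreasing order. Suppose that $\ell\le m$ and $\sum_i\lambda_{\ell,i}^{p_\ell}<\infty$. Let level $\ell+1$ list the filters

$$\lambda_{\ell,i}^{-1/2}\,D^j\psi_{\ell,i}[\psi_{1,i_1},\dots,\psi_{1,i_j}],\qquad1\le j\le m,$$

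over all indices $i,i_1,\dots,i_j$. Since $k_{\ell+1}=k_\ell-m$, inequality (11) bounds the $\|\cdot\|_{k_{\ell+1}}$ norm of such a filter by a constant times $\lambda_{\ell,i}^{1/2}\lambda_{1,i_1}\cdots\lambda_{1,i_j}$. Since $p_{\ell+1}=2p_\ell\ge p_1$,

$$\sum_i\lambda_{\ell+1,i}^{p_{\ell+1}}\lesssim\Big(\sum_i\lambda_{\ell,i}^{p_\ell}\Big)\sum_{j=1}^m\Big(\sum_i\lambda_{1,i}^{2p_\ell}\Big)^j<\infty.$$

Item 1 follows because $k_\ell\ge m+2$ and $p_\ell\le1/(m+1)$ at every level.

For item 3, substitute $\Delta'=\varepsilon\sum_i\alpha_{1,i}\psi_{1,i}$ into $\mathcal L$ and expand by multilinearity. The listed filter receives the coefficient $u_i\,\varepsilon^j\alpha_{1,i_1}\cdots\alpha_{1,i_j}/j!$. This is linear in $u$ and at most $\varepsilon$ in absolute value. ∎
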